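\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\zset}{\mathbf{Z}}
\newcommand{\rset}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Blow-up under quasi-periodic forcing]{Blow-Up in the Hamilton--Jacobi Equation\\ under Quasi-Periodic Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the equation $\partial S/\partial t+|\nabla S|^\alpha/\alpha+U(x,t)=0$ in $\rset^d$ with a bounded Lipschitz potential, velocities of minimizers are known to stay bounded if $U$ is periodic in time. We show that any two incommensurate frequencies suffice to make them blow up, even if $U$ is smooth and its time dependence consists of just two harmonics. With $N$ frequencies, the velocity reached in time $T$ is $O\bigl((N\log\log T)^{2-2/\alpha}\bigr)$ uniformly in the frequency vector. For almost every frequency vector this is sharp in both $T$ and $N$. For two frequencies we find the sharp order for every irrational ratio. These results follow from matching upper and lower bounds expressed through the almost periods of a general potential.
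\end{abstract}

\maketitle

\section{Introduction}

This paper asks how accurately a bounded potential must repeat itself in time in order to keep action minimizing trajectories slow. It turns out that quasi-periodicity is not enough, and that the largest possible velocity can be read off from the almost periods of the potential.

\subsection{}
Let $\alpha,\beta>1$ and $\alpha^{-1}+\beta^{-1}=1$. We consider the equation
\begin{equation}\label{HJ}
\frac{\partial S}{\partial t}+\frac1\alpha|\nabla S|^\alpha+U(x,t)=0,\qquad x\in\rset^d,
\end{equation}
where $U$ is continuous and
\begin{equation}\label{bound}
0\le U(x,t)\le C,\qquad |U(x,t)-U(x',t)|\le B|x-x'|.
\end{equation}
If $S$ vanishes at time $t_1$, then by the Lax--Ole{\u\i}nik formula $S(x,t_2)$ is the minimum of the action
\[
\int_{t_1}^{t_2}\Bigl(\frac1\beta|\dot\gamma(t)|^\beta-U(\gamma(t),t)\Bigr)dt
\]
over absolutely continuous curves with $\gamma(t_2)=x$ and a free initial point. The minimum is attained by Tonelli's theorem, and a curve attaining it is called a \emph{minimizer}.

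We need two simple properties of minimizers. Comparison with the curve that rests at $x$ gives
\begin{equation}\label{rest}
\int_{t_1}^{t_2}|\dot\gamma|^\beta\,dt\le\beta C(t_2-t_1).
\end{equation}
Varying $\gamma$ in the direction of a test function $\eta$, we see that the momentum $p=|\dot\gamma|^{\beta-2}\dot\gamma$ satisfies $|\int p\cdot\dot\eta\,dt|\le B\int|\eta|\,dt$. Hence $p$ is $B$-Lipschitz, $\gamma$ is of class $C^1$, and
\begin{equation}\label{mom}
\bigl||\dot\gamma(t)|^{\beta-1}-|\dot\gamma(t')|^{\beta-1}\bigr|\le B|t-t'|.
\end{equation}
Our object of study is the terminal speed
\[
V(x;t_1,t_2)\equiv|\dot\gamma(t_2)|,
\]
which equals $|\nabla S(x,t_2)|^{\alpha-1}$ where $S$ is differentiable. When there are several minimizers, our estimates apply to each of them.

\subsection{}
A bound on $V$ independent of $T=t_2-t_1$ is the first step in constructing global solutions by letting $t_1\to-\infty$. On a compact manifold such a bound is easy, and it underlies the theory of the randomly forced Burgers equation in \cite{EKMS,IK}. Khanin, Khmelev and Sobolevski{\u\i} \cite{KKS,KKS2} found that it fails in $\rset^d$. They proved that $V=O((\log T)^{2/\beta})$, that this order is attained, and that for a suitable potential $\limsup_{T\to\infty}V(x;-T,0)=\infty$ for all $x$. Following them, we call this \emph{blow-up}. In the opposite direction, an argument of Fathi, presented in \cite[Appendix~B]{KKS}, shows that $V$ is bounded whenever $U$ is periodic in time, with no further assumption on its dependence on $x$.

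The potentials of \cite{KKS} are steps that travel along a prescribed trajectory, and they have no recurrence in time. This leaves a wide gap between the two results, and suggests the following question. \emph{Can a potential that is quasi-periodic in time cause blow-up, and if so, at what rate?} We have not found it in the literature.

Orbits of unbounded energy are known for quasi-periodic and more general recurrent perturbations of geodesic flows \cite{DLS,GL}. These results extend Mather's acceleration theorem for periodic potentials. They concern compact manifolds, where minimizers have bounded velocities, and so do not bear on our question. Failure of uniform Lipschitz estimates for Hamiltonians without uniform regularity is shown in \cite{CC}. In our quasi-periodic examples all derivatives of the potential are bounded.

\subsection{}
Let $\|\theta\|$ be the distance from $\theta\in\rset^N$ to $\zset^N$ in the maximum norm. We call $U$ \emph{quasi-periodic} with frequency vector $\omega\in\rset^N$ if
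\begin{equation}\label{qp}
U(x,t)=F(x,t\omega),\qquad |F(x,\theta)-F(x,\theta')|\le CL\|\theta-\theta'\|
\end{equation}
for some $L\ge1$. Throughout the paper $K,K_1,K_2,\dots$ are positive constants that depend only on $\beta$. The value of $K$ may vary from one statement to another.

\begin{thm}\label{t:qpup}
If $U$ satisfies \eqref{bound} and \eqref{qp}, then for all $x$ and all $T=t_2-t_1\ge4$
\[
V(x;t_1,t_2)\le KC^{1/\beta}\bigl(N\log\log T+N\log 2L\bigr)^{2/\beta}+KB^{1/(\beta-1)}.
\]
\end{thm}

No arithmetic condition on $\omega$ is needed here. For the converse, fix $N\ge2$, nonzero frequencies $\omega_1,\dots,\omega_N$, and positive weights $\sigma_i$ with $\sum\sigma_i=1$. We use the travelling waves
\begin{equation}\label{trig}
U(x,t)=C\sum_{i=1}^N\sigma_i\cos^2\bigl(\pi\omega_i(t+R(x_1))\bigr).
\end{equation}
Every \emph{phase function} $R\colon\rset\to\rset$ constructed below is smooth and increasing, and for $k\ge1$ its $k$th derivative is bounded by a constant depending only on $k$, $C$ and $\beta$. Thus \eqref{trig} has bounded derivatives of all orders, satisfies \eqref{bound} with $B$ independent of $R$, and satisfies \eqref{qp} with $L=\pi$.

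\begin{thm}\label{t:qplow}
If the ratios $\omega_i/\omega_1$ are not all rational, there is a phase function such that, for the potential \eqref{trig},
\[
\limsup_{T\to\infty}V(x;-T,t)=\infty\qquad\text{for all }x\in\rset^d,\ t\in\rset.
\]
If moreover, for some $\nu>0$,
\begin{equation}\label{dio}
\inf_{h\ge1}h^\nu\|h\omega\|>0,
\end{equation}
then the phase function can be chosen so that for all $x$ and $t$
\[
\limsup_{T\to\infty}\frac{V(x;-T,t)}{(\log\log T)^{2/\beta}}\ge\frac1K\Bigl(\frac{C}{\nu^2}\Bigr)^{1/\beta}.
\]
For almost every $\omega$ one can take $\nu=3/N$.
\end{thm}

So the leading term in Theorem~\ref{t:qpup} has the right dependence on $T$, $N$ and $C$. Taking $N=2$ and $\sigma_2$ small, we also obtain blow-up for potentials that are arbitrarily close to time-periodic ones in any given $C^k$ norm.

For two frequencies the order of growth can be found in all cases. Let $\vartheta$ be irrational. Denote by $\Lambda(T)$ the number of intervals $[2^{2^j},2^{2^{j+1}})$, $j\ge0$, that contain a denominator $q\le T$ of a continued fraction convergent of $\vartheta$.

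\begin{thm}\label{t:two}
Let $\omega=(1,\vartheta)$. If $T=t_2-t_1$ is large enough in terms of $\vartheta,\beta,B,C,L$, then \eqref{bound} and \eqref{qp} imply
\[
V(x;t_1,t_2)\le K\bigl(C\Lambda(T)^2\bigr)^{1/\beta}.
\]
For every large $T$ there is a potential \eqref{trig} with $V(0;-T,0)\ge K^{-1}(C\Lambda(T)^2)^{1/\beta}$. A single potential \eqref{trig} satisfies this lower bound along a sequence $T\to\infty$.
\end{thm}

For Diophantine $\vartheta$ the function $\Lambda(T)$ is of order $\log\log T$, while for suitable Liouville numbers it tends to infinity as slowly as one wishes. In contrast with small divisor problems, it is the badly approximable frequencies that give the strongest instability.

These theorems are special cases of two general estimates. For a lower semicontinuous function $g\colon\rset\to[0,1]$ and $b\ge1$ put
\begin{equation}\label{defQ}
Q_g(b)\equiv\min\bigl\{\,h\ge1\bigm| h\ge b\min(1/4,\,g(h))\,\bigr\}.
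\end{equation}
The map $Q_g$ is nondecreasing, and
\begin{equation}\label{propQ}
Q_g(b)\le\max(1,b/4),\qquad g(h)>h/b\quad\text{for }1\le h<Q_g(b).
\end{equation}
Let $n_g(T)$ be the number of iterations of $Q_g$ needed to bring $T$ to $1$. It is nondecreasing in $T$. If $g$ vanishes somewhere on $[1,\infty)$, then $Q_g$ and $n_g$ are bounded. Otherwise $Q_g(b)\to\infty$ as $b\to\infty$, and hence $n_g(T)\to\infty$.

\begin{thm}\label{t:up}
Let $U$ satisfy \eqref{bound} and
\begin{equation}\label{modulus}
|U(x,t+h)-U(x,t)|\le C\rho(h)\qquad\text{for all }x,t,h,
\end{equation}
where $\rho\colon\rset\to[0,1]$ is lower semicontinuous. Then for all $x$ and $T=t_2-t_1>1$
\[
V(x;t_1,t_2)\le K_1\bigl(Cn_\rho(T)^2\bigr)^{1/\beta}+K_1B^{1/(\beta-1)}.
\]
\end{thm}

For $\rho\equiv1$ this is the upper bound of \cite{KKS}, and for $\rho$ vanishing at the multiples of a period it is Fathi's bound.

By a \emph{wave form} we mean an even Lipschitz function $g\colon\rset\to[0,1]$ that vanishes exactly at $0$ and satisfies, for some $H\ge1$,
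\begin{equation}\label{mean}
\int_Ig(h)\,dh\ge|I|/4\qquad\text{for every interval $I$ with }|I|\ge H.
\end{equation}
Together with a phase function it defines the potential
\begin{equation}\label{wave}
U(x,t)=C\bigl(1-g(t+R(x_1))\bigr).
\end{equation}

\begin{thm}\label{t:low}
Let $g$ be a wave form.

\textup{(a)} For every large enough $T$ there is a potential \eqref{wave} such that
\[
V(0;-T,0)\ge K_2\bigl(Cn_g(T)^2\bigr)^{1/\beta}.
\]

\textup{(b)} There are a potential \eqref{wave} and a sequence $T_j\to\infty$ such that, for every $x$ and $t$, we have $V(x;-T_j,t)\ge K_2(Cn_g(T_j)^2)^{1/\beta}$ for all large $j$.
\end{thm}

To see that these estimates match, let $\rho\ge0$ be even, Lipschitz and subadditive, with $\rho(0)=0$ and $\sup\rho=1$. If $\rho$ has a nonzero root, it vanishes at all multiples of that root, and velocities are bounded. Otherwise $\rho$ is a wave form. Indeed, if $h>0$ and $\rho(h)\ge3/4$, then $\rho(y)+\rho(y+h)\ge3/4$ for all $y$, which gives \eqref{mean} with $H=\max(1,6h)$. The potential \eqref{wave} with $g=\rho$ satisfies \eqref{modulus}. Thus \emph{for every such $\rho$ and every sufficiently large fixed $B$, either \eqref{modulus} forces exact periodicity, or it allows blow-up and the largest velocity is of the exact order $(Cn_\rho(T)^2)^{1/\beta}$.}

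Sections \ref{s:up} and \ref{s:low} contain the proofs of Theorems \ref{t:up} and \ref{t:low}. In Section~\ref{s:qp} we estimate $n_g$ in the quasi-periodic case and deduce Theorems \ref{t:qpup}--\ref{t:two}, leaving a continued fraction computation to Appendix~\ref{a:two}. Section~\ref{s:concl} lists some remaining questions.

\section{The upper bound in terms of almost periods}\label{s:up}

We first explain the idea for $\beta=2$. Suppose a minimizer has mean square velocities $v_1^2>v_2^2$ on two intervals of length $\lambda h$. Give the fast arc an extra time $h$, taken from the slow arc. This saves about $h(v_1^2-v_2^2)/2$ of action, up to an error of order $h(v_1^2/\lambda+C\lambda)$. The part of the curve between the two arcs is shifted in time by $h$, which costs little if $h$ is a good almost period. With $\lambda$ of order $v_1/\sqrt C$ we find that $v_1-v_2$ is at most of order $\sqrt C$, even when the two arcs are far apart. The number $n_\rho(T)$ counts the comparisons needed to descend from the time scale $T$ to the time scale $1$. Exchanging time between arcs is a classical device for autonomous problems (see, e.g., \cite{AAB}).

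Turning to the proof, let $t_2=0$, fix a minimizer $\gamma$, and set
\[
e(s)\equiv\frac1s\int_{-s}^0|\dot\gamma|^\beta\,dt,\qquad 0<s\le T.
\]

\begin{lm}\label{l:exchange}
There is $K\ge1$ with the following property. If $\lambda\ge2$, $0<h\le b/2$, $\lambda b\le T$ and $b\rho(h)\le4h$, then
\begin{equation}\label{exchange}
(1-K/\lambda)\,e(\lambda h)\le(1+K/\lambda)\,e(\lambda b)+KC\lambda.
\end{equation}
\end{lm}

\begin{proof}
Put $\ell=\lambda h$. We may assume that $e(\ell)>e(\lambda b)$. Then the mean of $|\dot\gamma|^\beta$ over $[-\lambda b,-\ell]$ is at most $e(\lambda b)$. Divide this interval into equal parts of length $\ell'\in[\ell,2\ell)$. On one of them, say $I'$, the mean $e'$ of $|\dot\gamma|^\beta$ is at most $e(\lambda b)$.

Define a new curve as follows. It coincides with $\gamma$ before $I'$. It runs through the arc $\gamma|_{I'}$ in time $\ell'-h$, and then follows the next portion of $\gamma$ with an advance of $h$. Finally it runs through the arc $\gamma|_{[-\ell,0]}$ in time $\ell+h$. Both changes of time are affine. Since $h/\ell'\le h/\ell=1/\lambda\le1/2$, Taylor's formula shows that the kinetic part of the action changes by
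\begin{multline*}
\frac{e(\ell)\ell}{\beta}\Bigl(\bigl(1+\tfrac h\ell\bigr)^{1-\beta}-1\Bigr)
+\frac{e'\ell'}{\beta}\Bigl(\bigl(1-\tfrac h{\ell'}\bigr)^{1-\beta}-1\Bigr)\\
\le\frac h\alpha\bigl((1+K/\lambda)e'-(1-K/\lambda)e(\ell)\bigr).
\end{multline*}
The potential part changes by at most $C(\ell+\ell')\le3C\lambda h$ on the two arcs, and by at most $C\rho(h)\lambda b\le4C\lambda h$ between them. The total change is nonnegative, and \eqref{exchange} follows once $K\ge7\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Let $n=n_\rho(T)\ge1$ and $\lambda=n+2K+2$, with $K$ from Lemma~\ref{l:exchange}. Then \eqref{exchange} implies
\begin{equation}\label{rec}
e(\lambda h)\le(1+4K/\lambda)\,e(\lambda b)+2KC\lambda.
\end{equation}
Start from $b=T/\lambda$, for which $e(\lambda b)\le\beta C$ by \eqref{rest}. As long as $b>4$, replace $b$ by $h=Q_\rho(b)$. The lemma applies because $b\rho(h)/4\le h\le b/4$, and there are at most $n$ such steps. After that, replace $b$ by $h=b/2$ until $\lambda b\le1$. The lemma applies again, and this takes at most $1+\log_2(4\lambda)\le2\lambda$ steps.

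We have used \eqref{rec} at most $3\lambda$ times. Hence for some $s\le1$
\[
e(s)\le\exp(12K)\,(\beta C+6KC\lambda^2).
\]
There is an instant in $[-s,0]$ at which $|\dot\gamma|^\beta\le e(s)$. Since $\lambda\le(2K+3)n$, the theorem follows from \eqref{mom}.
\end{proof}

\section{Acceleration by travelling waves}\label{s:low}

For a potential that depends only on $x_1$ and $t$, the other coordinates of a minimizer are constant. We therefore take $d=1$.

The potential \eqref{wave} attains its maximum $C$ on the crest $t+R(x)=0$. We shall increase the speed of this crest step by step, and show that minimizers keep up with it. Carrying a particle on a wave of growing speed is the principle of resonant accelerators (cf.\ \cite{McM}), and the idea of tying a minimizer to a prescribed trajectory is taken from \cite{KKS}. The difficulty here is that a recurrent wave has other crests of almost the same height, and a minimizer can save kinetic energy by falling back to one of them. Property \eqref{propQ} says how long a step must last for the difference in height to outweigh this saving.

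Put $\mu=\min(\beta,2)$ and
\[
\varphi(v)\equiv\frac{|v|^\beta}\beta-v+\frac1\alpha.
\]
This function is positive except for a nondegenerate zero at $v=1$, and grows like $|v|^\beta$. Hence there is $\kappa=\kappa(\beta)\in(0,1]$ such that
\begin{equation}\label{phi}
\begin{aligned}
\varphi(v)&\ge\kappa\min\bigl(|v-1|^2,|v-1|^\mu\bigr)&&\text{for }v\in\rset,\\
\varphi(v)&\le\kappa^{-1}(v^{\beta/2}-1)^2&&\text{for }v\ge1.
\end{aligned}
\end{equation}
Fix $\eps=\eps(\beta)\in(0,1/3]$ so small that
\begin{equation}\label{eps}
32\eps^2\le\kappa\eps^{2/\mu},\qquad K_3\eps\le\kappa/64,
\end{equation}
where $K_3$ is the constant in Lemma~\ref{l:profile} below, which does not depend on $\eps$. Let $E_0=\eps^2C$. Then for $\lambda\ge1$ and all $v,z\in\rset$
\begin{equation}\label{cross}
E_0\lambda^2\varphi(v)+Cg(z)\ge32E_0\lambda\,g(z)\,|v-1|.
\end{equation}
Indeed, let $\mu'\in\{2,\mu\}$ be the exponent that gives the minimum in \eqref{phi}. The inequality $a+b\ge a^{1/\mu'}b^{1-1/\mu'}$ bounds the left-hand side from below by $\kappa\eps^{2/\mu}C\lambda g(z)|v-1|$. As in the Modica--Mortola estimate for phase transitions, \eqref{cross} will bound the cost of crossing the wave, whatever the time taken to do so.

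A \emph{profile} is a continuous function $E\colon\rset\to[E_0,\infty)$. We associate with it the functions
\[
X(r)\equiv\int_0^rE(y)^{1/\beta}dy,\qquad P(r)\equiv\int_0^rE(y)\,dy,\qquad R\equiv X^{-1},
\]
and the potential \eqref{wave}. At time $-s$ the crest is at $X(s)$ and has speed $E(s)^{1/\beta}$. For every profile, \eqref{bound} holds with $B=CE_0^{-1/\beta}\operatorname{Lip}g$.

Given a large $T$, let $n=\lfloor n_g(T)/2\rfloor$. For $0\le k\le n$ define
\[
b_k\equiv Q_g^k(T),\qquad\lambda_k\equiv1+\eps k,\qquad a_k\equiv\lambda_kb_k,\qquad E_k\equiv E_0\lambda_k^2,
\]
where $Q_g^k$ is the $k$th iterate. Thus $a_0=T$, and $n\to\infty$ as $T\to\infty$. Since $Q_g^{2n-1}(T)>1$, it follows from \eqref{propQ} and $\eps\le1/3$ that for $1\le k\le n$
\begin{equation}\label{scales}
4^{n-1}\le b_k\le b_{k-1}/4,\qquad a_k\le a_{k-1}/3,\qquad E_k-E_{k-1}\le E_0\lambda_{k-1}.
\end{equation}
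Let $1\le M<a_n-1$. We call a profile \emph{$(T,M)$-adapted} if $E\le E_n$ everywhere, $E$ is nonincreasing on $[M,\infty)$, and
\[
E(r)=\begin{cases}
E_n,&M\le r\le a_n-1,\\
E_k,&a_{k+1}\le r\le a_k-1,\quad1\le k<n,\\
E_0,&r\ge a_1.
\end{cases}
\]
The freedom left on $(-\infty,M)$ will be used to put many profiles together.

\begin{prop}\label{p:main}
For every $M\ge1$ and all $T$ large enough in terms of $M,g,C,\beta$ the following holds. If the profile is $(T,M)$-adapted, $|R(x)|\le M$ and $|t|\le M$, then $V(x;-T,t)\ge E_n^{1/\beta}/3$.
\end{prop}

We first record some properties of adapted profiles. Write $u_m\equiv(E/E_{m-1})^{1/\beta}$.

\begin{lm}\label{l:profile}
For an adapted profile, $P(T)\le E_0T+3E_0b_1$, and for $2\le m\le n$
\[
\int_0^{a_m}(u_m-1)\,dr\le K_3\eps b_m,\qquad
\int_0^{a_m}\varphi(u_m)\,dr\le\frac{K_3\eps^2b_m}{\lambda_m}+M.
\]
\end{lm}

\begin{proof}
By \eqref{scales} and the inequality $\lambda_k\le(4/3)^k$,
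\[
P(T)-E_0T\le\sum_{k=1}^n(E_k-E_{k-1})a_k\le E_0b_1\sum_{k\ge1}(4/3)^{2k-1}4^{1-k}\le3E_0b_1.
\]
Next let $\eta=\eps/\lambda_{m-1}\le2\eps/\lambda_m$. Cover $[0,a_m]$ by the intervals $[a_{m+1},a_m],\dots,[a_n,a_{n-1}]$ and $[0,a_n]$. The $j$th of them has length at most $3^{1-j}a_m$, and on it $u_m^{\beta/2}\le1+j\eta$. Hence on this interval $u_m-1\le(1+j\eta)^2-1\le3j^2\eta$. By \eqref{phi}, also $\varphi(u_m)\le j^2\eta^2/\kappa$ wherever $u_m\ge1$. Within $[0,a_m]$, values $u_m<1$ can occur only on $[0,M]$, and for them $\varphi(u_m)\le1$. It remains to sum over $j$ and use $a_m=\lambda_mb_m$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}
In this subsection the constants in $O(\cdot)$ depend only on $\beta$, $M$ and $H$. Note that $E_n/E_0=O(n^2)$, whereas all $b_k$ are at least $4^{n-1}$.

Let $\gamma$ be a minimizer. We reverse time, put $s_*=-t$, and define for $s\in[s_*,T]$
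\[
r(s)\equiv R(\gamma(-s)),\qquad z(s)\equiv s-r(s).
\]
We call $z$ the \emph{lag}. Up to an additive constant the action equals $J([s_*,T])$, where
\[
J(I)\equiv\int_I\Bigl(\frac1\beta E(r)|r'|^\beta+Cg(z)\Bigr)ds.
\]
By the definition of $\varphi$,
\begin{equation}\label{split}
\begin{gathered}
J([s',s''])=P(r(s''))-P(r(s'))-\frac1\alpha\int_{s'}^{s''}E(r)\,ds+D([s',s'']),\\
D(I)\equiv\int_I\bigl(E(r)\varphi(r')+Cg(z)\bigr)ds\ge0.
\end{gathered}
\end{equation}
Consider the competitor that moves uniformly from $x$ to $X(M+1)$ for $s\in[s_*,M+1]$ and stays on the crest afterwards. Its first part covers a distance $O(E_n^{1/\beta})$ in a time between $1$ and $2M+1$. Therefore
\begin{equation}\label{compare}
J([s_*,T])\le P(T)/\beta+O(E_n).
\end{equation}

The first lemma shows that a moderate lag is expensive, whether the minimizer keeps it or changes it.

\begin{lm}\label{l:lag}
Let $1\le k\le n$, and let $I\subset[s_*,a_{k-1}]$ be an interval of length at least $a_{k-1}/2$ on which $r\ge M$. If $z$ takes a value $\zeta\in[2H,b_k/2]$ on $I$, then $D(I)\ge4E_0\lambda_{k-1}\zeta$.
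\end{lm}

\begin{proof}
Suppose first that $|z-\zeta|<\zeta/2$ throughout $I$. Then $1\le z<b_k=Q_g(b_{k-1})$, so that $g(z)\ge\zeta/(2b_{k-1})$ by \eqref{propQ}. Thus $D(I)\ge C\lambda_{k-1}\zeta/4$. This suffices, since $C\ge32E_0$ by \eqref{eps}.

Otherwise $I$ has a subinterval on which $z\ge\zeta/2\ge1$ and over which $z$ changes by $\zeta/2\ge H$. There $M\le r\le a_{k-1}-1$, and hence $E(r)\ge E_{k-1}$. Since $|r'-1|=|z'|$, inequalities \eqref{cross} and \eqref{mean} give $D(I)\ge32E_0\lambda_{k-1}\zeta/8$.
\end{proof}

\begin{lm}\label{l:crude}
If $T$ is large enough, then $|z|\le b_1/2$ on $[s_*,T]$.
\end{lm}

\begin{proof}
Let $Z=\max|z|$. As $|z(s_*)|\le2M$, the range of $z$ has length at least $Z-2M$. Using $E\ge E_0$, then \eqref{cross} with $\lambda=1$, and then \eqref{mean}, we get
\begin{align*}
J([s_*,T])&\ge\int_{s_*}^T\bigl(E_0(r'-1/\alpha)+32E_0\,g(z)|z'|\bigr)ds\\
&\ge E_0T/\beta-E_0z(T)+8E_0Z-O(E_0).
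\end{align*}
By \eqref{compare} and Lemma~\ref{l:profile}, $7Z\le3b_1+O(n^2)$, and the claim follows.
\end{proof}

Introduce one more level $a_{n+1}\equiv A$. Here $A>M$ is a constant, independent of $T$, that will be chosen at the end, and $T$ is so large that $A\le a_n-1$. We have $r(s_*)\le M$, and $r(T)>a_1$ by Lemma~\ref{l:crude}. So for $1\le k\le n+1$ we may define
\[
s_k\equiv\max\{\,s\mid r(s)=a_k\,\},\qquad z_k\equiv z(s_k)=s_k-a_k.
\]
Then $s_*<s_{n+1}<\dots<s_1<T$, and $r\ge a_k$ on $[s_k,T]$. We are going to prove by induction that $z_k\le b_k/2$ for $k\le n$. The next lemma provides both the induction step and the final estimate.

\begin{lm}\label{l:main}
Let $2\le m\le n+1$, and suppose that $z_k\le b_k/2$ for $1\le k<m$. Put
\[
c=E_{m-1}^{1/\beta},\qquad\tau=s_m-s_*,\qquad w=\frac{X(a_m)-x}{c\tau}>0.
\]
Then, with a constant independent of $A$,
\begin{equation}\label{main}
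\tau\varphi(w)\le\int_0^{a_m}\varphi(u_m)\,dr+O(E_n/E_{m-1}).
\end{equation}
\end{lm}

\begin{proof}
We first bound the action on $[s_m,T]$. Set $s_0=T$. For $0\le k<m$ we have $E(r)\le E_k$ on $[s_{k+1},s_k]$. Summation by parts gives
\begin{equation}\label{abel}
\begin{split}
\int_{s_m}^TE(r)\,ds
&\le\sum_{k=0}^{m-1}E_k(a_k-a_{k+1})+\sum_{k=1}^{m-1}(E_k-E_{k-1})z_k-E_{m-1}z_m\\
&\le P(T)-P(a_m)+E_n+\sum_{k=1}^{m-1}(E_k-E_{k-1})z_k-E_{m-1}z_m.
\end{split}
\end{equation}
The term $E_n$ accounts for the unit intervals on which $E$ varies.

Suppose that $1\le k<m$ and $z_k\ge2H$. Then $a_k\le s_k\le3a_k/2\le a_{k-1}/2$. Lemma~\ref{l:lag} and \eqref{scales} give
\[
D([s_k,a_{k-1}])\ge4(E_k-E_{k-1})z_k.
\]
These intervals lie in $[s_m,T]$ and do not overlap. Also $s_1\le T/2$. So if $z(T)\ge2H$, then Lemmas \ref{l:crude} and \ref{l:lag}, the latter with $k=1$, give $D([T/2,T])\ge4E_0z(T)$. Adding the contributions of the lags smaller than $2H$, we obtain in all cases
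\begin{equation}\label{pay}
E_0z(T)+\frac1\alpha\sum_{k=1}^{m-1}(E_k-E_{k-1})z_k\le D([s_m,T])+2HE_n.
\end{equation}
Since $P(r(T))=P(T)-E_0z(T)$, formulas \eqref{split}, \eqref{abel} and \eqref{pay} yield
\[
J([s_m,T])\ge\frac{P(T)-P(a_m)}\beta+\frac{E_{m-1}z_m}\alpha-O(E_n).
\]
Subtracting this from \eqref{compare}, we find
\begin{equation}\label{inner}
J([s_*,s_m])\le\frac{P(a_m)}\beta-\frac{E_{m-1}z_m}\alpha+O(E_n).
\end{equation}

On $[s_*,s_m]$ the curve $\gamma(-s)$ covers the distance $c\tau w$ in time $\tau$. We drop the term $Cg(z)$ and apply Jensen's inequality:
\[
J([s_*,s_m])\ge\frac{E_{m-1}\tau w^\beta}\beta
=E_{m-1}\Bigl(\tau\varphi(w)+\frac{X(a_m)-x}c-\frac\tau\alpha\Bigr).
\]
On the other hand,
\[
\frac{P(a_m)}\beta=E_{m-1}\Bigl(\int_0^{a_m}\varphi(u_m)\,dr+\frac{X(a_m)}c-\frac{a_m}\alpha\Bigr).
\]
Insert both into \eqref{inner}. As $\tau=a_m+z_m-s_*$, the terms linear in $X(a_m)$, $a_m$ and $z_m$ cancel. Finally, $|s_*|\le M$ and $|x|/c\le M(E_n/E_{m-1})^{1/\beta}$, which proves \eqref{main}.
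\end{proof}

\begin{lm}\label{l:induction}
If $T$ is large enough, then $z_m\le b_m/2$ for $1\le m\le n$.
\end{lm}

\begin{proof}
Let $m$ be the first index with $z_m>b_m/2$. By Lemma~\ref{l:crude}, $m\ge2$. In the notation of Lemma~\ref{l:main}, it follows from Lemma~\ref{l:profile} and \eqref{eps} that
\[
\tau(1-w)=z_m-s_*+\frac xc-\int_0^{a_m}(u_m-1)\,dr\ge z_m-K_3\eps b_m-O(n^2)\ge\frac{z_m}2.
\]
In particular $0<w<1$. Moreover $\tau\le\lambda_mb_m+z_m+M\le4\lambda_mz_m$. Hence by \eqref{phi}
\[
\tau\varphi(w)\ge\frac{\kappa\,(\tau(1-w))^2}{\tau}\ge\frac{\kappa z_m}{16\lambda_m}\ge\frac{\kappa b_m}{32\lambda_m}.
\]
But \eqref{main}, Lemma~\ref{l:profile} and \eqref{eps} give $\tau\varphi(w)\le\kappa b_m/(64\lambda_m)+O(n^2)$. Thus $b_m=O(n^3)$, which contradicts \eqref{scales} for large $n$.
\end{proof}

We can now apply Lemma~\ref{l:main} with $m=n+1$, so that $c=E_n^{1/\beta}$. Here $u_m=1$ on $[M,A]$ and $0<u_m\le1$ elsewhere. Therefore
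\[
\tau\varphi(w)\le M',\qquad A-M\le\tau w\le A+M,
\]
where $M'>0$ depends only on $\beta,M,H$. Choose $A=M+4M'/\kappa$. If $w\le1/2$, then $\tau\ge2(A-M)$ and $\varphi(w)\ge\kappa/4$, so that $\tau\varphi(w)\ge2M'$, which is impossible. Hence $w>1/2$ and $\tau<2(A+M)$.

Thus the speed of $\gamma$ exceeds $c/2$ at some instant within $2(A+M)$ of the terminal time. By \eqref{mom},
\[
V(x;-T,t)^{\beta-1}\ge(c/2)^{\beta-1}-2B(A+M).
\]
Since $c\to\infty$ as $T\to\infty$, the proposition follows.\qed

\subsection{Proof of Theorem~\ref{t:low}}
We use profiles that are constant except on non-overlapping unit intervals. On each of these we let $f=E^{-1/\beta}$ pass from one value to the next by means of one fixed monotone $C^\infty$ step function. Since $0<f\le E_0^{-1/\beta}$, every derivative of $f$ is bounded in terms of its order, $C$ and $\beta$. The equation $R'=f(R)$ then shows that the same is true of $R$.

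As $\lambda_n\ge\eps n_g(T)/2$, we have $E_n^{1/\beta}/3\ge K_2(Cn_g(T)^2)^{1/\beta}$ with $K_2=(\eps^4/4)^{1/\beta}/3$. So part (a) is Proposition~\ref{p:main} with $M=1$.

For part (b), start with $E^{(0)}\equiv E_0$ and $M_1=1$. Suppose that $E^{(j-1)}$ is a bounded profile equal to $E_0$ on $[M_j-1,\infty)$. Take $T_j>M_j$ so large that Proposition~\ref{p:main} applies with $M=M_j$, and that the corresponding number $E_n$ exceeds $\sup E^{(j-1)}$. Let $E^{(j)}$ be a $(T_j,M_j)$-adapted profile that coincides with $E^{(j-1)}$ on $(-\infty,M_j-1]$, and let $X^{(j)}$ be the associated function $X$. Then choose $M_{j+1}>T_j+1$ so that
\begin{equation}\label{far}
X^{(j)}(M_{j+1}-1)>X^{(j)}(M_j)+(\beta C)^{1/\beta}(T_j+M_j).
\end{equation}
The profiles $E^{(j)}$ stabilize to a profile $E$, which equals $E^{(j)}$ on $(-\infty,M_{j+1}-1]$.

Fix $x$ and $t$. For large $j$ we have $|R(x)|\le M_j$ and $|t|\le M_j$. By \eqref{rest}, for any potential with values in $[0,C]$, a minimizer on $[-T_j,t]$ ending at $x$ stays within the distance $(\beta C)^{1/\beta}(T_j+M_j)$ of $x$. By \eqref{far}, the potentials defined by $E$ and $E^{(j)}$ coincide in that region. They therefore have the same minimizers for these data, and Proposition~\ref{p:main} applied to $E^{(j)}$ completes the proof.\qed

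\section{The quasi-periodic case}\label{s:qp}

A potential of the class \eqref{qp} satisfies \eqref{modulus}, and the potential \eqref{trig} has the form \eqref{wave}, with
\begin{equation}\label{rhog}
\rho(h)=\min(1,L\|h\omega\|),\qquad g(h)=\sum_{i=1}^N\sigma_i\sin^2(\pi\omega_ih).
\end{equation}
We keep this notation from now on. Note that
\begin{equation}\label{gbelow}
g(h)\ge4\bigl(\min_i\sigma_i\bigr)\|h\omega\|^2.
\end{equation}
The means of $g$ over long intervals tend uniformly to $1/2$. Hence $g$ is a wave form as soon as the ratios $\omega_i/\omega_1$ are not all rational.

The upper bound on $n_\rho$ rests on a packing argument: if many steps of $Q_\rho$ had comparable logarithmic size, too many well separated points would fit into the torus.

\begin{lm}\label{l:count}
For every $\omega\in\rset^N$ and $T\ge4$,
\[
n_\rho(T)\le1+(6N+1)\log_2\log_2T+2N\log_2(2L).
\]
\end{lm}

\begin{proof}
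Let $b_k=Q_\rho^k(T)$. For $0\le k\le n_\rho(T)-2$ the ratio $b_k/b_{k+1}$ lies in $[4,T]$. So it belongs to $[G,G^2)$, where $G=2^{2^i}$ for some integer $i$ with $1\le i\le\log_2\log_2T$. Fix $i$, let $k_1<\dots<k_m$ be the corresponding indices, and put $y_j=b_{k_j+1}/G$. For $j<m$ we have
\[
y_j\ge b_{k_{j+1}}/G\ge b_{k_{j+1}+1}=Gy_{j+1},
\]
and in particular $y_j\ge1$. Thus \eqref{propQ} gives
\begin{equation}\label{sep}
\rho(h)>y_j/b_{k_j}>G^{-3}\qquad\text{for }y_j\le h<Gy_j,\quad j<m.
\end{equation}
Consider the sums $\sum_{j<m}d_jy_j$ with digits $d_j\in\{0,2,4,\dots,G/2\}$. If two digit sequences first differ at the place $j$, the later places contribute at most $\frac G2y_j/(G-1)\le y_j$ to the difference of the sums. The absolute value of this difference therefore lies in $[y_j,(G/2+1)y_j]$, and \eqref{sep} applies to it.

Multiplying the sums by $\omega$, we obtain $(G/4+1)^{m-1}\ge G^{(m-1)/2}$ points of $\rset^N/\zset^N$ whose mutual distances exceed $1/(LG^3)$. There can be at most $(2LG^3)^N$ such points. Hence $m\le1+6N+2^{1-i}N\log_2(2L)$. Summation over $i$ completes the proof.
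\end{proof}

\begin{lm}\label{l:dio}
Under condition \eqref{dio}, $n_g(T)\ge(\log\log T)/(2\nu)$ for large $T$. For almost every $\omega$, condition \eqref{dio} holds with $\nu=3/N$.
\end{lm}

\begin{proof}
By \eqref{gbelow} there is $a>1$ such that $\min(1/4,g(h))\ge(ah)^{-2\nu}$ for $h\ge1$. Then $h=Q_g(b)$ satisfies $(ah)^{1+2\nu}\ge ab$. Iterating, we get
\[
(1+2\nu)^{n_g(T)}\log a\ge\log(aT).
\]
The first claim follows because $\log(1+2\nu)<2\nu$.

Now let $\nu=3/N$, so that $\nu(N-1)>1$. By the Borel--Cantelli lemma, for almost every $\omega$ the quantity $|q|^\nu\|q\omega/\omega_1\|$ is bounded away from zero over the nonzero integers $q$. If $q$ is the integer nearest to $h\omega_1$, then $\|q\omega/\omega_1\|\le(1+\max_i|\omega_i/\omega_1|)\|h\omega\|$. This gives the required bound for large $h$. On a bounded part of $[1,\infty)$ it holds because $\|h\omega\|$ is continuous and positive.
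\end{proof}

\begin{lm}\label{l:two}
Let $\omega=(1,\vartheta)$ with $\vartheta$ irrational. Then, as $T\to\infty$,
\[
n_\rho(T)\le4\Lambda(T)+O(1),\qquad\Lambda(T)\le4n_g(T)+O(1).
\]
The first constant depends only on $\vartheta$ and $L$, and the second only on $\vartheta$ and the weights $\sigma_i$.
\end{lm}

This lemma is proved in Appendix~\ref{a:two}.

\begin{proof}[Proof of Theorems \ref{t:qpup}--\ref{t:two}]
Theorem~\ref{t:qpup} follows from Theorem~\ref{t:up} and Lemma~\ref{l:count}. The first assertion of Theorem~\ref{t:qplow} follows from Theorem~\ref{t:low}(b), since $n_g(T)\to\infty$. The others follow from the same theorem and Lemma~\ref{l:dio}. Finally, $\Lambda(T)\to\infty$, so Theorem~\ref{t:two} follows from Theorems \ref{t:up} and \ref{t:low} and Lemma~\ref{l:two}.
\end{proof}

\section{Conclusion}\label{s:concl}

The largest possible value of $V^{\beta/2}$ is of order $1$ for periodic potentials, $\log\log T$ for quasi-periodic ones, and $\log T$ in general. In each case it is measured by the same counting function $n_\rho(T)$. Other classes of potentials can be treated by estimating this function. For example, if $\|\theta-\theta'\|$ in \eqref{qp} is replaced by $\|\theta-\theta'\|^\delta$ with $0<\delta<1$, the packing number in Lemma~\ref{l:count} becomes at most $(2LG^3)^{N/\delta}$. Theorem~\ref{t:qpup} then holds with $N/\delta$ in place of $N$.

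Several questions remain. For $N\ge3$ and Liouville frequency vectors, our bounds match in the class of Lipschitz potentials, but we do not know the sharp order for smooth ones. The blow-up in Theorem~\ref{t:qplow} is proved at all points of space-time, but only for the given initial phases. It would be interesting to know whether $F(x,\theta+t\omega)$ can exhibit blow-up for almost every $\theta$, or even for every $\theta$. Finally, we have not determined the best constants, and we have not considered the equation with viscosity.

\appendix

\section{Proof of Lemma~\ref{l:two}}\label{a:two}

Let $q_l$ be the denominators of the convergents of $\vartheta$. We use the following standard facts \cite{Kh}, valid for $l\ge2$:
\begin{equation}\label{cf}
\|q_l\vartheta\|<\frac1{q_{l+1}},\qquad
\|p\vartheta\|\ge\|q_{l-1}\vartheta\|>\frac1{2q_l}\quad\text{for integers }1\le p<q_l.
\end{equation}

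The first of them gives $\rho(q_l)\le L/q_{l+1}$, and so
\begin{equation}\label{jump}
Q_\rho(b)\le q_l\qquad\text{whenever }1\le b\le q_lq_{l+1}/L.
\end{equation}
Given $b$, choose $l$ with $q_l\le b^{2/3}<q_{l+1}$. If $b$ is large, then $q_l\ge L$ and $q_{l+1}q_{l+2}>b^{4/3}\ge Lb$. Two applications of \eqref{jump} give $Q_\rho(b)\le q_{l+1}$ and $Q_\rho(q_{l+1})\le q_l$. By monotonicity, $Q_\rho^2(b)\le q_l\le b^{2/3}$. Applying this once more, with $b^{2/3}$ in place of $b$, we find that $Q_\rho^4(b)\le q(b)$ for large $b$, where $q(b)$ is the largest denominator not exceeding $\sqrt b$.

Each of the numbers $q(T),q(q(T)),\dots$ is at most the square root of the previous one. As long as they are at least $2$, they lie in different intervals $[2^{2^j},2^{2^{j+1}})$. Hence at most $4\Lambda(T)$ iterations of $Q_\rho$ bring $T$ below a fixed constant. This proves the first inequality.

For the second, let $q=q_l$ be large and $1\le h\le q-1$. The integer $p$ nearest to $h$ satisfies $1\le p<q$ and $\|p\vartheta\|\le(1+|\vartheta|)\|h\omega\|$. By \eqref{cf} and \eqref{gbelow}, $g(h)\ge c\,q^{-2}$ with $c>0$ independent of $l$ and $h$. It follows from \eqref{defQ} that
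\[
Q_g(b)>q-1\ge\sqrt q\qquad\text{for }b\ge q^4.
\]
So if $q\le T$, the first term $b$ of the sequence $T,Q_g(T),Q_g^2(T),\dots$ that is smaller than $q^4$ is at least $\sqrt q$. In other words, every large denominator $q\le T$ lies in $(b^{1/4},b^2]$ for one of the $n_g(T)$ terms $b>1$ of this sequence. Each such interval meets at most four of the intervals $[2^{2^j},2^{2^{j+1}})$, and the second inequality follows.\qed

\begin{thebibliography}{EKMS00}

\bibitem[AAB89]{AAB}
L.~Ambrosio, O.~Ascenzi, and G.~Buttazzo, \emph{Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands}, J. Math. Anal. Appl. \textbf{142} (1989), 301--316.

\bibitem[CC10]{CC}
P.~Cannarsa and P.~Cardaliaguet, \emph{H\"older estimates in space-time for viscosity solutions of Hamilton--Jacobi equations}, Comm. Pure Appl. Math. \textbf{63} (2010), 590--629.

\bibitem[DLS06]{DLS}
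A.~Delshams, R.~de~la Llave, and T.~M. Seara, \emph{Orbits of unbounded energy in quasi-periodic perturbations of geodesic flows}, Adv. Math. \textbf{202} (2006), 64--188.

\bibitem[EKMS00]{EKMS}
W.~E, K.~Khanin, A.~Mazel, and Ya.~Sinai, \emph{Invariant measures for Burgers equation with stochastic forcing}, Ann. of Math. (2) \textbf{151} (2000), 877--960.

\bibitem[GL17]{GL}
M.~Gidea and R.~de~la Llave, \emph{Perturbations of geodesic flows by recurrent dynamics}, J. Eur. Math. Soc. \textbf{19} (2017), 905--956.

\bibitem[IK03]{IK}
R.~Iturriaga and K.~Khanin, \emph{Burgers turbulence and random Lagrangian systems}, Comm. Math. Phys. \textbf{232} (2003), 377--428.

\bibitem[Khi64]{Kh}
A.~Ya. Khinchin, \emph{Continued fractions}, University of Chicago Press, 1964.

\bibitem[KKS05a]{KKS}
K.~Khanin, D.~Khmelev, and A.~Sobolevski{\u\i}, \emph{A blow-up phenomenon in the Hamilton--Jacobi equation in an unbounded domain}, Idempotent mathematics and mathematical physics, Contemp. Math., vol.~377, Amer. Math. Soc., 2005.

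\bibitem[KKS05b]{KKS2}
K.~Khanin, D.~Khmelev, and A.~Sobolevski{\u\i}, \emph{On the velocities of Lagrangian minimizers}, Mosc. Math. J. \textbf{5} (2005), 157--169.

\bibitem[McM45]{McM}
E.~M. McMillan, \emph{The synchrotron---a proposed high energy particle accelerator}, Phys. Rev. \textbf{68} (1945), 143--144.

\end{thebibliography}

\end{document}
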